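# Gradients and Hessians of Hedging Point Costs in Stochastic Fluid Models via Perturbation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Gürkan, Karaesmen and Özdemir showed that one simulation run gives the gradient, with respect to many hedging points, of the finite-horizon cost of a fluid production system with semi-Markov capacity and demand. We extend their theorem to second order and to coinciding hedging points, where their recursion can fail. For continuous sojourn distributions we obtain the exact sample-path gradient and Hessian, one-sided at ties. This Hessian is biased in general. We identify and remove the bias when hazard rates are continuous and demand rates are positive and differ from the capacities. If the system is also irreducible and stable, with bounded hazard rates and mean residual lives, the corrected estimator is strongly consistent for the Hessian of the long-run cost. If, in addition, sojourn times are exponential whenever capacity exceeds demand, the long-run cost has exactly one stationary point, which is its global minimizer. When that point has positive coordinates, the Hessian there is diagonal, and sample-path optimization gives asymptotically independent normal estimates of the hedging points. With Erlang sojourn times, non-global local minima can occur.

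**Keywords** Hedging points · Stochastic fluid models · Infinitesimal perturbation analysis · Smoothed perturbation analysis · Hessian estimation · Sample-path optimization

## 1 Introduction

Since the work of Kimemia and Gershwin (1983), production systems subject to random disturbances have often been modelled as fluids and controlled by hedging points. Each state of capacity and demand has an inventory target, which the machine approaches as fast as it can. The resulting cost is generally not convex in the targets. For general sojourn times it is usually evaluated by simulation.

Gürkan, Karaesmen and Özdemir (2007), cited below as GKÖ, treat this problem with any number of machine and demand states. Their main theorem is an infinitesimal perturbation analysis (IPA) recursion for the gradient of the finite-horizon sample cost, and they show that the resulting estimator is unbiased. They mention second-order IPA without pursuing it. They also leave open the convergence of their optimization method, and whether the different solutions found in their largest unconstrained example are different local optima.

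We prove three results, under successively stronger assumptions.

1. **Finite horizon (Theorem 1).** For continuous sojourn distributions we give the exact local quadratic expansion of the sample cost, including at ties between hedging points. As in GKÖ, coincidences with the end of the run are excluded. If hazard rates are continuous, and demand rates are positive and differ from the capacities, we also give an unbiased estimator of the Hessian of the expected cost.
2. **Long run (Theorem 2).** If the system is also irreducible and stable, with bounded hazard rates and mean residual lives, the Hessian estimator is strongly consistent, and the gradient estimator converges uniformly on compact sets. All phase-type distributions are allowed here.
3. **Global optimality (Theorem 3).** If sojourn times are also exponential whenever capacity exceeds demand, the long-run cost has a single stationary point. When its coordinates are positive, the Hessian there is diagonal and positive definite.

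Section 2 reviews earlier work, and Section 3 gives the model. Section 4 contains the main theorem and its long-run version. Section 5 applies them to optimization and gives two counterexamples, and Section 6 concludes. The lemmas are proved in Appendices 1–3, and Appendix 4 gives pseudo code.

## 2 Literature

On the control side, Akella and Kumar (1986) and Bielecki and Kumar (1988) proved that a hedging point policy is optimal for a two-state Markovian machine. Sethi et al. (2002) survey the extensions to several states. Optimality of the policy class is therefore classical in Markovian models. It does not by itself exclude suboptimal stationary points within the class.

First-order IPA for threshold controls was developed by Caramanis and Liberopoulos (1992), Haurie et al. (1994), Glasserman and Tayur (1995), Brémaud et al. (1997), Zhao and Melamed (2004) and GKÖ. Cassandras et al. (2010) give a general calculus for hybrid systems. Several of these papers treat long-run costs, and Brémaud et al. allow a general stationary failure process. We claim no novelty for pointwise consistency of first derivatives, or for the fact that a perturbation is reset when a threshold is reached. Recently, Aksamit et al. (2026) obtained matrix-analytic sensitivities of Markovian fluid models with respect to transition and flow rates.

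The closest second-order work is Liberopoulos and Caramanis (1994), who used IPA to estimate second derivatives in the design of flow controllers. Our correction term applies the idea of smoothed perturbation analysis, which weights the effect of a change in event order by a hazard rate (Gong and Ho 1987; Fu and Hu 1997). Bao et al. (1997) estimate second derivatives in queueing networks by such conditioning, and Gupta and Khammash (2014) use auxiliary paths for second derivatives in reaction networks. We know of no earlier unbiased and strongly consistent Hessian estimator for many hedging points that covers non-exponential sojourn times and ties.

Global convergence results for nonconvex threshold problems were obtained by Kunnumkal and Topaloglu (2008), Bhandari and Russo (2024), Chen et al. (2024) and Bäuerle and Döttling (2026), for finite-horizon inventory and storage models in discrete time. Theorem 3 is a counterpart for continuous time, finite capacity and average cost. One step of its proof is the usual duality argument for convex control (Bismut 1978). For the general convergence theory of sample-path optimization, see Robinson (1996).

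## 3 Problem description

The machine state and the demand state are independent semi-Markov processes with finitely many states. Each sojourn time has a continuous distribution on $(0,\infty)$ that depends on the current state. The next state is drawn from a fixed transition matrix. Self-transitions are allowed, and constant demand is modelled by one state with exponential self-transitions.

In system state $s=(i,j)$ the capacity is $r_i\ge0$ and the demand rate is $d_j\ge0$. Put $a_s=r_i-d_j$ and $b_s=d_j$. The state is *deficient* if $a_s<0$. Let $\mathcal N$ be the set of the remaining $m$ states, and let $z=(z_s)_{s\in\mathcal N}\in\mathbb R^m$ be the vector of hedging points.

Let $S(t)$ be the system state, and let $Y(t)$ consist of $S(t)$ and the ages of the two current sojourns. Then $Y$ is a strong Markov process, with filtration $(\mathcal F_t)$. Put $T_0=0$, let $T_1<T_2<\cdots$ be the transition epochs, and write $S_n=S(T_n)$. The initial state $Y(0)$ and the initial inventory $x_0$ are fixed.

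As in GKÖ, production is maximal in deficient states. During a sojourn in state $s=S_n$, the inventory is therefore

$$
X(T_n+t)=\begin{cases}\operatorname{median}\{X(T_n)-b_st,\ z_s,\ X(T_n)+a_st\},&s\in\mathcal N,\\ X(T_n)+a_st,&s\notin\mathcal N.\end{cases}\tag{3.1}
$$

Hence $X(t)$ is a nondecreasing, piecewise affine function of $(x_0,z)$, and it is 1-Lipschitz in the maximum norm. We say that the system *rests* at time $t$ if $S(t)\in\mathcal N$ and $X(t)=z_{S(t)}$.

The cost rate is $c(x)=c^+\max(x,0)+c^-\max(-x,0)$, with $c^\pm>0$. The cost of a run of length $T$ is

$$
C_T(z)=\int_0^Tc(X(t))\,dt .
$$

Each result will say which of the following assumptions it needs.

- **(A1)** We have $d_j>0$ and $r_i\ne d_j$ for all $i,j$. Every sojourn distribution has a finite, continuous hazard rate on $[0,\infty)$.
- **(A2)** Both transition matrices are irreducible. All hazard rates and mean residual life functions are bounded. The long-run mean capacity exceeds the long-run mean demand.
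- **(A3)** If $(i,j)\in\mathcal N$, the sojourn times of machine state $i$ and demand state $j$ are exponential.

The last condition in (A2) is the stability condition of GKÖ. Assumption (A3) still allows non-exponential repair times after a total failure. Below, $\kappa$ denotes finite constants that may change from line to line.

## 4 Gradient and Hessian estimation

Let $e_s$, $s\in\mathcal N$, be the unit vectors of $\mathbb R^m$. Put $e_0=0$ and $z_0=x_0$. The hyperplanes

$$
z_s=0,\qquad z_s=z_k\qquad(s\in\mathcal N,\ k\in\mathcal N\cup\{0\},\ k\ne s)
$$

divide $\mathbb R^m$ into finitely many open convex *chambers*. Fix a chamber $\Gamma$ and a point $z$ of its closure $\bar\Gamma$. Derivatives at boundary points are taken within $\bar\Gamma$.

Let $N=\max\{n:T_n<T\}$. For $n\le N$ put $\sigma_n=\min(T_{n+1},T)-T_n$ and $X_n=X(T_n)$, and put $X_{N+1}=X(T)$.

We attach to $X_n$ a *label* $L_n$, which names the last hedging point visited. Initially $L_0=0$. The hedging point $z_s$ itself has label $s$. Ties are broken by the following rule.

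> A quantity with label $k$ that equals $0$, or equals $z_s$ with $s\ne k$, is deemed to lie on the same side of that level as $z_k$ does in $\Gamma$.

This rule also selects the value of $c'\in\{c^+,-c^-\}$ at zero. It is undecided only when $k=0$ and $x_0=0$, and we then take $c'=c^+$.

For $s=S_n$, define the initial velocity $u_n$ and the travel time $\rho_n$ as follows.

- If $s\notin\mathcal N$, then $u_n=a_s$ and $\rho_n=\infty$.
- If $L_n=s$ and $X_n=z_s$, then $u_n=\rho_n=0$.
- Otherwise $u_n=a_s$ if $X_n$ is below $z_s$, and $u_n=-b_s$ if it is above. In this case $\rho_n=(z_s-X_n)/u_n$, or $\rho_n=\infty$ if $u_n=0$.

Put $\tau_n=T_n+\rho_n$. Sojourn $n$ has a *hit*, at time $\tau_n$, if $\rho_n<\sigma_n$. Then $L_{n+1}=s$; otherwise $L_{n+1}=L_n$. Let $L(t)$ be the state of the last hit in $[0,t]$, or $0$ if there has been none. The gradient estimator is

$$
G_T=\int_0^Tc'(X(t))\,e_{L(t)}\,dt. \tag{4.1}
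$$

Sojourn $n$ contributes $\sigma_nc'(X_n)e_{L_n}$ to $G_T$ if $u_n=0$. Otherwise it contributes

$$
\frac{c(X_{n+1})-c(X_n)}{u_n}\,e_{L_n}+(\sigma_n-\rho_n)^+c'(z_s)\,e_s, \tag{4.2}
$$

where the last term is present only at a hit. Omitting all terms with $u_n=0$, define

$$
D_T=\sum_{n=0}^N\frac{c'(X_{n+1})-c'(X_n)}{u_n}\,e_{L_n}e_{L_n}^\top,\qquad
B_n=\frac{(e_{S_n}-e_{L_n})(e_{S_n}-e_{L_n})^\top}{u_n},
$$

$$
H_T^0=D_T-\sum_{\text{hits }n}c'(z_{S_n})B_n. \tag{4.3}
$$

The matrix $D_T$ is diagonal. Each crossing of zero adds $(c^++c^-)/|u_n|$ to the entry of the current label.

Under (A1) we now define the correction to $H^0_T$. Let $\zeta$ be the first time the system rests. Let $\lambda(y,y')$ be the rate at which $Y$ jumps from $y$ to $y'$, which is a hazard rate times a transition probability. Put

$$
W(x,y,\ell)=E_{x,y}\int_0^{\zeta\wedge\ell}c'(X(t))\,dt,\qquad
w(y,\ell)=\sum_{y'}\lambda(y,y')\,W(z_s,y',\ell).
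$$

Here $E_{x,y}$ refers to the system started at $(x,y)$, and in the second formula $s\in\mathcal N$ is the system state of $y$. Both functions depend on $z$. Finally, let

$$
H_T=D_T-\sum_{\text{hits }n}\Big[c'(z_{S_n})+w\big(Y(\tau_n),T-\tau_n\big)\Big]B_n. \tag{4.4}
$$

Let $\Gamma_T$ be the set of $z\in\bar\Gamma$ with no coordinate equal to $x_0+uT$ for a nonzero velocity $u$ of the form $a_k$ or $-b_k$. This excludes coincidences with the end of the run. For large $T$ it removes no point of a given bounded set.

Our main result is the following.

**Theorem 1** *Let $\Gamma$ be any chamber.*

*(a) Let $z\in\Gamma_T$. Almost surely, for all sufficiently small $v$ with $z+v\in\bar\Gamma$,*

$$
C_T(z+v)=C_T(z)+G_T^\top v+\tfrac12v^\top H^0_Tv .
$$

*The function $EC_T$ is continuously differentiable on $\Gamma_T$, with gradient $EG_T$.*

*(b) Under (A1), $EC_T$ is twice continuously differentiable on $\Gamma_T$, and*

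$$
\nabla^2EC_T(z)=EH_T(z).
$$

*Under (A1), $G_T(z)$ is also independent of the choice of chamber if $z$ has no zero coordinate.*

Every ray from $z$ begins in some closed chamber, so the theorem gives a second-order expansion in every direction. Inside a chamber, the first-order part of (a) is the result of GKÖ. Example 1 shows that their recursion can fail on the boundary, and that $H^0_T$ cannot replace $H_T$ in (b).

The proof uses three lemmas. The first is a one-sided similarity property, proved in Appendix 2. The other two are proved in Appendix 3.

**Lemma 1** *Let $z\in\Gamma_T$. Almost surely there is a neighbourhood of $z$ in $\bar\Gamma$ on which the following are constant: $u_n$ and the occurrence of a hit, for $n\le N$; and $L_n$, $c'(X_n)$ and $X_n-z_{L_n}$, for $n\le N+1$.*

**Lemma 2** *Under (A1), $W(x,y,\ell)$ is jointly continuous in $x$, $y$, $\ell\in[0,\infty)$ and $z$.*

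**Lemma 3** *Under (A1), if $z$ and $z+v$ belong to $\Gamma$, then*

$$
EG_T(z+v)-EG_T(z)=\int_0^1EH_T(z+\theta v)\,v\,d\theta. \tag{4.5}
$$

*Proof of Theorem 1* (a) The cost of sojourn $n$ is $\sigma_nc(X_n)$ if $u_n=0$. Otherwise it is

$$
\frac1{u_n}\int_{X_n}^{X_{n+1}}c(x)\,dx+(\sigma_n-\rho_n)^+c(z_s).
$$

On the neighbourhood of Lemma 1, the first expression is affine in $z$ and the second is a quadratic polynomial. Write $k=L_n$. We have $\nabla X_n=e_k$, and at a hit with $u_n\neq0$ we have $\nabla\rho_n=(e_s-e_k)/u_n$. Differentiating gives the contributions to $G_T$ listed above.

Without a hit, the derivative of (4.2) is the $n$th term of $D_T$. With a hit it is

$$
\frac{e_k\big(c'(z_s)e_s-c'(X_n)e_k\big)^\top-c'(z_s)\,e_s(e_s-e_k)^\top}{u_n}
=\frac{c'(z_s)-c'(X_n)}{u_n}\,e_ke_k^\top-c'(z_s)B_n. \tag{4.6}
$$

Summing over $n$ proves the expansion.

The function $C_T$ has the deterministic Lipschitz constant $T\max(c^+,c^-)$. The vector $G_T$ is bounded, and it is almost surely continuous at $z$ within $\bar\Gamma$. Dominated convergence gives the rest of (a).

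(b) Ages are bounded on $[0,T]$, so transition rates are bounded there. Hence $EN<\infty$, and $|H_T|\le\kappa(N+1)$ uniformly in $z$. By Lemmas 1 and 2, $H_T$ is almost surely continuous at each $z\in\Gamma_T$. Thus $EH_T$ is continuous on $\Gamma_T$.

The set $\Gamma_T$ is relatively open in the convex set $\bar\Gamma$. Identity (4.5) therefore extends by continuity to any $z\in\Gamma_T$ and all small $v$ with $z+v\in\bar\Gamma$. This proves the formula for the Hessian.

Under (A1), for $s=S_n\in\mathcal N$,

$$
\rho_n=\max\{(z_s-X_n)/a_s,\ (X_n-z_s)/b_s\}. \tag{4.7}
$$

So hits and labels do not depend on $\Gamma$. The inventory moves whenever the system is not at rest. If no hedging point is zero, then $X(t)\ne0$ for almost every $t$, and (4.1) does not depend on $\Gamma$. □

The function $w$ need not be known. At a hit, let $y=Y(\tau_n)$ and $\lambda(y)=\sum_{y'}\lambda(y,y')$. Draw $y'$ with probability $\lambda(y,y')/\lambda(y)$, and run an independent copy of the system from $(z_{S_n},y')$ for the time $\zeta\wedge(T-\tau_n)$. Let $\hat w_n$ be $\lambda(y)$ times the integral of $c'(X)$ over this auxiliary run, with $\hat w_n=0$ if $\lambda(y)=0$.

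Substituting $\hat w_n$ for $w$ in (4.4) gives an estimator $\hat H_T$ whose conditional mean, given the main run, is $H_T$. Each sojourn changes at most two entries of $G_T$ and four entries of $\hat H_T$, however many hedging points there are.

We now pass to the long run.

**Theorem 2** *Assume (A1) and (A2). Then $C_T(z)/T$ converges almost surely to a finite constant $J(z)$ that does not depend on the initial state, and $EC_T(z)/T\to J(z)$.*

*Take $x_0=0$ and any chamber $\Gamma$. Then $J$ is twice continuously differentiable on $\bar\Gamma$, and:*

*(a) almost surely, $G_T/T\to\nabla J$ uniformly on compact subsets of $\bar\Gamma$;*

*(b) for each $z\in\bar\Gamma$, almost surely $H_T(z)/T\to\nabla^2J(z)$. The same holds for $\hat H_T$ when each auxiliary run is continued until $\zeta$.*

The proof uses times at which the systems for all $z$ forget their past together. Define the shortfall process

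$$
V(t)=\max\Big\{V(0)-\int_0^ta_{S},\ \sup_{0\le t'\le t}\Big(-\int_{t'}^ta_{S}\Big)\Big\},\qquad V(0)\ge0 .
$$

Fix $R\ge1$ and $k\in\mathcal N$, and put $\delta_n=(2R+V(T_n))/\min(a_k,b_k)$. Call $T_n+\delta_n$ an *$(R,k)$-reset* if $S_n=k$ and $T_n+\delta_n<T_{n+1}$. Resets do not depend on $z$. Let $\eta$ be the first one. The next two lemmas are proved in Appendix 1.

**Lemma 4** *Assume (A1) and (A2).*

*(i) If $\underline z\le\min_sz_s$ and $x_0\ge\underline z-V(0)$, then $X\ge\underline z-V$ at all times.*

*(ii) If $z\in[-R,R]^m$ and $-R-V(0)\le x_0\le R$, then $X\le R$ at all times. At every reset, $V=0$, $X=z_k$ and $L=k$.*

*(iii) There are $\gamma>0$ and $\kappa$, independent of $Y(0)$ and $V(0)$, such that $E\eta^2\le\kappa(1+V(0))^2$ and $\sup_tEe^{\gamma V(t)}\le\kappa e^{\gamma V(0)}$.*

**Lemma 5** *Assume (A1) and (A2), and let $R\ge|x_0|$. On a suitable probability space there are versions $(Y^*,X^*,L^*)$ of the systems with $z\in[-R,R]^m$, defined for all real times, that are jointly stationary and ergodic. They satisfy $E\sup_z|X^*(0)|^2<\infty$. They agree with $(Y,X,L)$ after an almost surely finite time $\Theta$ that does not depend on $z$.*

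*Proof of Theorem 2* Let $z$ range over $\bar\Gamma\cap[-R,R]^m$, where $R\ge\max(1,|x_0|)$. Since $\zeta\le\eta$, Lemma 4 gives, for $x\le R$,

$$
|W(x,y,\ell)|\le\kappa(1+|x|),\qquad |W(x,y,\ell)-W(x,y,\infty)|\le\kappa(1+|x|)^2/\ell. \tag{4.8}
$$

So each sojourn contributes a bounded amount to $H_T$.

Let $C_T^*$ and $G_T^*$ be the integrals $C_T$ and $G_T$ for the stationary system. Let $H_T^*$ be the sum (4.4) over its complete sojourns that start in $(0,T]$, computed with $w(\cdot,\infty)$. Write the means of these three quantities as $TJ$, $T\bar G$ and $T\bar H$. By the ergodic theorem, after division by $T$ they converge almost surely to $J$, $\bar G$ and $\bar H$.

Let $\nu(I)$ count the epochs of $Y$ and $Y^*$ in an interval $I$. For $0<\ell<T$, Lemma 5 and (4.8) give

$$
\sup_z|H_T-H_T^*|\le\kappa\big\{1+\nu[0,\Theta\wedge T]+\nu[T-\ell,T]+\nu[0,T]/\ell\big\}.
$$

The ratio $\nu[0,T]/T$ converges almost surely. Counts in unit intervals have bounded second moments, so the Cauchy–Schwarz inequality gives

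$$
E\nu[0,\Theta\wedge T]\le\kappa\sum_{j\le T}P(\Theta\ge j)^{1/2}=o(T).
$$

Letting $T\to\infty$ and then $\ell\to\infty$ shows that $\sup_z|H_T-H_T^*|=o(T)$, almost surely and in mean. The same holds for $C_T$ and $G_T$. Indeed, their integrands agree with the stationary ones after $\Theta$, and the suprema of the integrands over $z$ have bounded second moments.

This proves the pointwise almost sure limits. It also shows that $EC_T/T$, $EG_T/T$ and $EH_T/T$ converge uniformly on $\bar\Gamma\cap[-R,R]^m$. That set lies in $\Gamma_T$ for large $T$. By Theorem 1, $J$ is therefore twice continuously differentiable there, with $\nabla J=\bar G$ and $\nabla^2J=\bar H$.

Given the main run, the errors $\hat w_n-w(Y(\tau_n),\infty)$ are independent and centred, with bounded variances. Kolmogorov's strong law completes the proof of (b).

For (a), apply Lemma 1 to runs driven by $Y^*$ on $[-j,0]$, for large integers $j$. Such a run joins the stationary system, for all $z$ at once, if a reset occurs in a sojourn inside the interval. Hence $c'(X^*(0))e_{L^*(0)}$ is almost surely locally constant at each fixed $z$. It is bounded, so its expected oscillation over a small enough neighbourhood of $z$ is less than any given $\varepsilon$. Cover the compact set by finitely many such neighbourhoods, and apply the ergodic theorem to the oscillations and to the values at the centres. □

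Write $\bar D=\lim D_T/T$, and let $P_{\rm blog}(z)=P(X^*(0)<0)$ be the backlog probability. If no hedging point is zero, $\bar D$ does not depend on the chamber, and (4.1) gives $\mathbf 1^\top\nabla J=c^+-(c^++c^-)P_{\rm blog}$. Since $B_n\mathbf 1=0$ after the first hit, differentiating this identity yields

$$
\bar D=-(c^++c^-)\operatorname{diag}(\nabla P_{\rm blog}). \tag{4.9}
$$

## 5 Optimization of the hedging points

### 5.1 Exponential sojourn times in non-deficient states

Call $z$ *stationary* if the one-sided derivatives of $J$ at $z$ in all the directions $\pm e_s$ are nonnegative. Every local minimizer is stationary.

**Theorem 3** *Assume (A1)–(A3).*

*(a) The function $J$ has exactly one stationary point $z^*$ in $\mathbb R^m$. It is the global minimizer, and $z^*\ge0$. Moreover, every nonanticipating policy that produces at full rate in deficient states has costs $\tilde C_T$ with $\limsup_T E\tilde C_T/T\ge J(z^*)$.*

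*(b) If all coordinates of $z^*$ are positive, then $J$ is twice differentiable at $z^*$, even if some coordinates coincide. Its Hessian there is the diagonal matrix (4.9), which is positive definite.*

Write $W(x,y)=W(x,y,\infty)$. Under (A3), ages are irrelevant in a state $s\in\mathcal N$, so we may write $W(x,s)$ and $w_s=w(y,\infty)$. Note that $W(z_s,s)=0$. Define

$$
g(x,s)=\begin{cases}-w_s,&s\in\mathcal N\text{ and }x=z_s,\\ c'(x),&\text{otherwise, with }c'(0)=c^+ .\end{cases}
$$

The following lemma is proved in Appendix 3.

**Lemma 6** *Assume (A1)–(A3), and let $z$ be arbitrary.*

*(i) The process $Z(t)=W(X(t),Y(t))+\int_0^tg(X,S)$ is a martingale. For every integrable stopping time $\eta'$,*

$$
W(x,y)=E_{x,y}\Big[\int_0^{\eta'}g(X,S)\,dt+W\big(X(\eta'),Y(\eta')\big)\Big]. \tag{5.1}
$$

*(ii) The long-run fraction $p_s$ of time at rest in state $s\in\mathcal N$ is positive. On each closed chamber, $\partial J/\partial z_s=p_s\,(c'(z_s)+w_s)$.*

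*Proof of Theorem 3* By Lemma 6(ii), $z$ is stationary if and only if $-w_s$ belongs to the subdifferential $\partial c(z_s)$ for every $s$. In that case $g(x,s)\in\partial c(x)$ for all $x$ and $s$.

*Step 1: the sign of $W$.* Suppose that $z\in[-R,R]^m$ and that each $g(\cdot,s)$ is nondecreasing on $(-\infty,R]$. Start two systems at $x<x'\le R$ with the same process $Y$, and take $V(0)=|x|$. The inventories stay ordered, and both systems rest at $\eta$. Formula (5.1) with $\eta'=\eta$ gives $W(x,y)\le W(x',y)$. Hence

$$
W(x,s)\le0\ \text{ for }x\le z_s,\qquad W(x,s)\ge0\ \text{ for }z_s\le x\le R. \tag{5.2}
$$

At a stationary point this holds for every large $R$.

*Step 2: stationary points are optimal.* Let $z$ be stationary, and let $\tilde X$ be the inventory under a competing policy with the same initial state. Put

$$
\Delta=\tilde X-X,\qquad A(t)=W(X(t),Y(t)),\qquad \psi=c(\tilde X)-c(X)-g(X,S)\Delta\ \ge0 .
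$$

By Lemma 6, $E[\int_t^Tg\mid\mathcal F_t]=A(t)-E[A(T)\mid\mathcal F_t]$. Writing $\Delta$ as the integral of $\dot\Delta$ and applying Fubini's theorem, we get

$$
E\tilde C_T-EC_T=E\int_0^T\psi\,dt+E\int_0^T\dot\Delta A\,dt-E[\Delta(T)A(T)]. \tag{5.3}
$$

We have $\dot\Delta A\ge0$ almost everywhere. Indeed, $\dot\Delta=0$ in deficient states, and $A=0$ at rest. By (5.2), both factors are nonpositive below the hedging point and nonnegative above it.

Since $|\Delta(T)|\le\kappa T$, separating the cases $|A(T)|\le\sqrt T$ and $|A(T)|>\sqrt T$ gives

$$
|\Delta(T)A(T)|\le\sqrt T\,\big(|\Delta(T)|+\kappa A(T)^2\big).
$$

By (4.8) and Lemma 4, $EA(T)^2$ is bounded. If the competitor has finite average cost, $E|\Delta(T)|$ is bounded along some sequence $T\to\infty$. Dividing (5.3) by $T$ along this sequence proves that $z$ is optimal.

*Step 3: stationary points are nonnegative.* Suppose that the smallest coordinate $z_s$ of a stationary point is negative. Then $w_s=c^->0$. Start at $(z_s,y')$, for any $y'$, and stop when $S$ is first in $\mathcal N$. Until then $g=-c^-$. At that time $X\le z_s\le z_S$, so $W\le0$ by (5.2). Formula (5.1) gives $W(z_s,y')\le0$. Thus $w_s\le0$, a contradiction.

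*Step 4: uniqueness.* If there is no deficient state, then $J(0)=0$ and $J(z)\ge p_sc(z_s)$, so $0$ is the only minimizer.

Otherwise, let $z$ and $\tilde z$ be stationary. By Step 2 their costs are equal. By (5.3) and Fatou's lemma, $\psi$ has mean zero in the joint stationary regime. Now $\psi>0$ whenever $X\tilde X<0$. So, almost surely, the two stationary inventories have opposite signs only on a null set of times.

Suppose that $z_s>\tilde z_s\ge0$ for some $s$. After a reset in state $s$, the inventories are at $z_s$ and $\tilde z_s$. By irreducibility and (A3), with positive probability the system passes arbitrarily quickly, on leaving $s$, to a deficient state. Since hazard rates are bounded, it may then stay there arbitrarily long. The inventories fall in parallel and lie on opposite sides of zero for a positive time. This is a contradiction, so $z=\tilde z$ by symmetry.

*Step 5: existence.* Let $z$ minimize $J$ over $[0,R]^m$, where $R\ge1$. By Lemma 6(ii), $g(z_s,s)$ equals $c^+$ if $0<z_s<R$. It is at least $c^+$ if $z_s=R$, and at most $c^+$ if $z_s=0$. We show that $z$ is stationary when $R$ is large.

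Consider first the lower bounds. Put $\omega=\max\{0,\max_{s\in\mathcal N}W(0,s)\}$. A system started at $x\le0$ cannot rest or become positive before it is at zero in a non-deficient state. Hence $W(x,y)\le\omega$ for all $x\le0$.

Suppose that $\omega=W(0,k)>0$ for some $k$. Then $z_k>0$. Start $X$ at $0$ and $X'$ at $z_k$, both in state $k$ and with the same process $Y$. Stop when they meet or when $X'$ rests at level zero. This time $\eta'$ is no later than the first reset.

Before $\eta'$ we have $g(X,S)\le g(X',S)$. To see this, note that $g(X,S)\le c^+\le g(X',S)$ if $X'>0$, and that $g(X,S)=-c^-\le g(X',S)$ if $X'\le0$. Formula (5.1) now gives

$$
\omega=W(0,k)-W(z_k,k)\le\omega\,P\big(X(\eta')\ne X'(\eta')\big)<\omega .
$$

The last inequality holds because a long first sojourn makes the two systems meet. This contradiction shows that $\omega=0$. Thus $g(0,s)=-w_s\in[0,c^+]$ whenever $z_s=0$. Step 1 now applies, so (5.2) holds.

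Consider next the upper bounds, and suppose that $z_s=R$. Let $k$ be a state with the smallest hedging point. Start at $(R,s)$ with $V(0)=0$, and let $\eta'$ be the first $(1,k)$-reset. Its law depends only on $s$ and $k$. Lemma 4(i) gives $X(\eta')\ge z_k$, so $W\ge0$ at $\eta'$. If $\bar u$ is the largest speed of the inventory, (5.1) gives

$$
0=W(R,s)\ge E\int_0^{\eta'}c'(R-\bar ut)\,dt .
$$

As $R\to\infty$, the right side tends to $c^+E\eta'>0$, for each of the finitely many pairs $(s,k)$. So for large $R$ no coordinate equals $R$, and $z$ is stationary. This proves (a).

*Step 6: the Hessian.* If $z^*$ has positive coordinates, then $c'(z^*_s)+w_s=0$ for all $s$. The hit terms of $H_T^*$ therefore vanish. In every closed chamber containing $z^*$, the Hessian is the same matrix $\bar D$. Near $z^*$ the gradient does not depend on the chamber, so $J$ is twice differentiable at $z^*$.

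Finally, $w_s=-c^+<0$. So, after a transition at rest in state $s$, the inventory crosses zero before the next rest with positive probability. Such transitions occur at a positive rate, and hence $\bar D_{ss}>0$. □

The unconstrained numerical examples of GKÖ satisfy (A1)–(A3). The three solutions in their Table 8 are therefore not distinct local minima of the long-run cost.

**Corollary 1** *Assume (A1)–(A3), let $x_0=0$, and suppose that $z^*$ has positive coordinates.*

*(a) Almost surely, every bounded family $z_T$ with $G_T(z_T)/T\to0$ converges to $z^*$.*

*(b) Take $R>\max(1,\max_sz_s^*)$ and $k\in\mathcal N$, and let $\eta_0<\eta_1<\cdots$ be the $(R,k)$-resets. Let $\hat z_n$ be a measurable minimizer of $C_{\eta_n}-C_{\eta_0}$ over $[-R,R]^m$. Then $\sqrt n(\hat z_n-z^*)$ converges in law to a centred normal vector with independent coordinates. The variance of coordinate $s$, evaluated at $z^*$, is*

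$$
\frac{E\Big[\big(\int_{\eta_0}^{\eta_1}c'(X)\,1\{L=s\}\,dt\big)^2\Big]}{\big(\bar D_{ss}\,E[\eta_1-\eta_0]\big)^2}.
$$

*Proof* (a) By Theorem 2(a), every limit point has zero gradient within some closed chamber. By Lemma 6(ii) it is stationary, so it equals $z^*$.

(b) We use Theorem 5.23 of van der Vaart (1998). It applies to consistent minimizers of the average of i.i.d. copies of a random function $f$, under three conditions:

- $f$ has a square-integrable Lipschitz constant;
- $f$ is almost surely differentiable at the minimizer $z^*$ of $Ef$;
- $Ef$ has a second-order expansion at $z^*$ with nonsingular Hessian $\Sigma$.

Its conclusion is $\sqrt n$-asymptotic normality with covariance $\Sigma^{-1}E[\nabla f\nabla f^\top]\Sigma^{-1}$.

By (A3) and Lemma 4(ii), the cost functions of the cycles between resets are i.i.d. copies of $f=C_{\eta_1}-C_{\eta_0}$, and $Ef=E[\eta_1-\eta_0]\,J$. Consistency follows from the uniform law of large numbers and the uniqueness of $z^*$. The first condition follows from Lemma 4(iii). The second follows from Lemma 1 and (4.7), with $\nabla f=\int_{\eta_0}^{\eta_1}c'(X)e_L\,dt$. The third is Theorem 3(b).

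It remains to show that $E[\nabla f\nabla f^\top]$ is diagonal. Cut the cycle at its hits. Since $W=0$ at every cut and at both ends, the integrals of $c'(X)$ over the pieces are increments of the martingale $Z$. They are thus martingale differences. Their absolute sum is square integrable, and the label of each piece is known at its start. All cross terms therefore have mean zero. □

### 5.2 Two counterexamples

**Example 1** (Ties, and the bias of second-order IPA) Let demand be constant at $1$, and let $c^+=1$. The machine alternates between states 1 and 2, both of capacity $3$. It leaves them at exponential rates $1$ and $2$, respectively. Let $0<z_1\le z_2$, and put $\delta=z_2-z_1$ and $q=1/(3+3\delta)$.

The balance equations give the stationary law. In state 1 it has an atom $2q$ at $z_1$ and density $2q$ on $(z_1,z_2)$. In state 2 it has an atom $q$ at $z_2$ and density $q$ on $(z_1,z_2)$. Hence

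$$
J(z)=z_1+\frac\delta2-\frac{\delta}{6(1+\delta)},\qquad \frac{\partial^2J}{\partial z_2^2}=\frac1{3(1+\delta)^3}.
$$

Between the two hedging points, $X+1\{S=2\}$ is a martingale. So an excursion from $z_1$ reaches $z_2$ before returning with probability $1/(1+\delta)$. The label therefore changes in each direction at rate $2q/(1+\delta)$, with velocities $2$ and $-1$. By (4.3),

$$
\frac{(H^0_T)_{22}}T\to\frac1{3(1+\delta)^2}
$$

almost surely and in mean. Second-order IPA is thus wrong by the factor $1+\delta$, which can be arbitrarily large.

At $\delta=0$ the gradient of $J$ is $(2/3,1/3)$, and $G_T/T$ converges to it. The recursion of GKÖ, started below the common level, records only one arrival at a hedging point and never changes $dX/dz$ afterwards. Its output converges to $(1,0)$ or $(0,1)$.

**Example 2** (Assumption (A3) cannot be dropped) Let demand be constant at $1$, and let $c^\pm=1$. The machine cycles through three states with capacities $2$, $1.1$ and $0$. The sojourn times $\xi_1,\xi_2,\xi_3$ are Erlang with $j$ phases and means $10$, $10$ and $4$. Assumptions (A1) and (A2) hold.

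First replace the sojourn times by their means, and let $z\in[-1,1]^2$. Each cycle then leaves state 1 at level $z_1$. Direct integration shows that the cost $f(z)$ of a cycle satisfies

$$
f(z)=16+6|z_1|+10|z_2|-8z_2+O(|z|^2),\qquad f(0,1)=14.5 .
$$

So the origin is a strict local minimizer of $f$, but not a global one.

In the Erlang model, the stationary shortfall on leaving state 1 is stochastically bounded by the maximum of a random walk with steps $\xi_3-\xi_1$. For any $\gamma>0$ and all large $j$ we have $Ee^{\gamma(\xi_3-\xi_1)}\le1$. The maximum then exceeds $x$ with probability at most $e^{-\gamma x}$. Hence state 1 is left at level $z_1$ with probability tending to one, and the cycle costs are uniformly integrable.

It follows that $J\to f/24$ as $j\to\infty$. The convergence is uniform on $[-1,1]^2$, because the functions are 1-Lipschitz. For large $j$, therefore, $J$ has a local minimizer near the origin whose cost exceeds $J(0,1)$.

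## 6 Conclusions

Under (A1), the Hessian of the expected cost has a diagonal part due to crossings of zero, and a rank-one term for each change in the last hedging point visited. Both parts can be estimated without bias during a simulation run, and consistently in the long run if (A2) also holds. Under (A1)–(A3), the long-run weights of the rank-one terms are proportional to the partial derivatives of the cost, and there is only one stationary point.

The results for the expected Hessian do not cover states with $r_i=d_j$ or $d_j=0$. We also make no claim of uniqueness for the problem with a service-level constraint.

## Appendix 1: Stability and coupling

*Proof of Lemma 4* (i) Suppose that $X(t)<\underline z$. Go back to the last time at which $X\ge\underline z$, or to time $0$ if there is none. In between, $\dot X=a_S$. The claim follows from the definition of $V$.

(ii) The inventory rises only below a hedging point, so $X\le R$. By (i), $|X(T_n)-z_k|\le2R+V(T_n)$. In state $k$, the time $\delta_n$ therefore suffices for $X$ to reach $z_k$ and for $V$ to reach zero.

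(iii) By the renewal–reward theorem, $\ell^{-1}E\int_0^\ell a_S$ converges to the positive mean drift when the initial ages are zero. Bounded mean residual lives make this convergence uniform over all initial ages. Choose $\ell$ so that $E\int_0^\ell a_S\ge1$ for every $Y(0)$, and put $\bar v=\ell\max_s|a_s|$.

If $V(0)>\bar v$, then $V(\ell)-V(0)=-\int_0^\ell a_S$. For small $\gamma$ it follows that

$$
Ee^{\gamma(V(\ell)-V(0))}\le1-\gamma+\gamma^2\bar v^2=:\beta<1 .
$$

In all cases, then, $Ee^{\gamma V(\ell)}\le\beta e^{\gamma V(0)}+e^{2\gamma\bar v}$. Iteration gives the exponential bound. Also, the time for $V$ to enter $[0,\bar v]$ exceeds $j\ell$ with probability at most $\beta^je^{\gamma V(0)}$. Its second moment is therefore at most $\kappa(1+V(0))^2$.

By irreducibility and the bound on mean residual lives, there is $\ell_1$ with the following property. From any initial state, each of the two components makes a transition into its coordinate of $k$ within time $\ell_1$, with probability bounded below. Since hazard rates are bounded, it then makes no transition for any prescribed time, again with probability bounded below. The components are independent. Hence there are $\ell_2$ and $p>0$ such that, from $V\le\bar v$, a reset occurs within time $\ell_2$ with probability at least $p$.

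After a failed attempt, $V$ is bounded by a constant, and we wait for it to return to $[0,\bar v]$. Each further attempt has a duration with bounded conditional second moment. The $j$th attempt is needed with probability at most $(1-p)^{j-1}$. Minkowski's inequality now gives the bound on $E\eta^2$. □

*Proof of Lemma 5* We use the following fact (Thorisson 2000, Chapter 10). A regenerative process whose cycle length has a density and a finite mean has a stationary version. Any delayed version can be coupled with it so that the two agree from a finite time on.

Apply this fact independently to the two components of $Y$. We obtain a stationary process $Y^*$ that eventually agrees with $Y$, and we extend it to negative times. The coupling is possible from every initial state, so $Y^*$ is mixing and hence ergodic.

Following Loynes (1962), put $V^*(t)=\sup_{t'\le t}(-\int_{t'}^ta_{S^*})$. By Lemma 4(iii) and monotone convergence, $V^*(0)$ has an exponential moment. The resets of $(Y^*,V^*)$ recur, and by stationarity they also occur at arbitrarily negative times.

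Define $(X^*,L^*)$ by running the recursion from $(z_k,k)$ at the last reset. By Lemma 4(ii), the pieces fit together. These processes are shift-covariant functions of $Y^*$, and $|X^*|\le R+V^*$.

Once $Y=Y^*$, restart the shortfall process at the larger of $V$ and $V^*$. At its first reset the two systems agree for every $z$, by Lemma 4(ii). Take this time as $\Theta$. □

## Appendix 2: Similarity properties

*Proof of Lemma 1* Given $\mathcal F_{T_n}$, the law of $T_{n+1}$ has no atoms. It follows that no nonconstant affine function of $(T_1,\dots,T_n)$ has an atom: condition on the history preceding the last variable with a nonzero coefficient.

We first prove a claim. Almost surely, for each $n\le N$ with $u_n\ne0$, the point $X_n+u_n\sigma_n$ differs from every hedging point, and it differs from $0$ unless $L_n=0$.

For $n<N$ the claim is immediate. For $n=N$, fix the velocities and labels up to sojourn $n$, and the hits before it. There are countably many choices. Let $j$ be the index following the last hit before sojourn $n$, or $j=0$ if there is none. Then

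$$
X_n+u_n\sigma_n=z_{L_n}-u_jT_j+\sum_{i=j+1}^n(u_{i-1}-u_i)T_i+u_nT .
$$

Since $u_n\ne0$, this affine function is constant only if $j=0$ and all the velocities are equal. In that case $L_n=0$, and the value $x_0+u_nT$ is not a hedging point because $z\in\Gamma_T$. This proves the claim.

We now show by induction that $L_n$ and $X_n-z_{L_n}$ are locally constant, and that one of the following holds:

- (α) $X_n=z_{L_n}$;
- (β) $X_n$ is not a hedging point, and $X_n\ne0$ unless $L_n=0$.

Case (α) holds for $n=0$. In case (α), the chamber and the tie rule fix all comparisons involving $X_n$. In case (β), continuity fixes them; note that $X_n$ is locally independent of $z$ if $L_n=0$. So $u_n$ and $c'(X_n)$ are locally constant.

If $u_n=0$, the same comparisons decide whether there is a hit, and neither the inventory nor the label changes. If $u_n\ne0$, the claim gives $\rho_n\ne\sigma_n$, so the occurrence of a hit is locally constant. A hit leads to case (α). Otherwise the claim gives case (β). This completes the induction. □

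## Appendix 3: Proofs of Lemmas 2, 3 and 6

*Proof of Lemma 2* Consider a component with cumulative hazard $\Lambda$ and initial age $\xi$. Generate its first residual sojourn as $\Lambda^{-1}(\Lambda(\xi)+U)-\xi$, where $U$ is a unit exponential variable. The generalized inverse $\Lambda^{-1}$ has countably many discontinuities, so this time is almost surely continuous at any given $\xi$. Use the same later states and sojourn times for all parameter values.

Fix a parameter point. Almost surely the machine and demand epochs are distinct there. On a bounded time interval, the state sequence is therefore locally constant and the epochs vary continuously. By (3.1) and (4.7), so do $X(t)$ and the finite $\tau_n$.

Almost surely $\tau_n\ne T_{n+1}$ for every $n$, because $\tau_n$ is $\mathcal F_{T_n}$-measurable. Under (A1), $\zeta$ is the time of the first hit. Hence $\zeta\wedge\ell$ is almost surely continuous at the given point. Before $\zeta$ the velocity is nonzero, so $X(t)\ne0$ for almost every such $t$. Bounded convergence finishes the proof. □

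*Proof of Lemma 3* Regard all quantities as functions of $\theta\in[0,1]$, with hedging vector $z+\theta v$.

On each sample path, the $X_n$ and the finite $\rho_n$ are continuous and piecewise affine. So $[0,1]$ splits into finitely many intervals, inside which the velocities, hits, labels and signs are constant. By (4.2) and the calculation (4.6), $G_T$ is affine inside each interval, with derivative $H^0_Tv$. It remains to find the expected sum of its jumps.

*Location of the jumps.* Call $\theta$ *critical for $n$* if $S_n\in\mathcal N$ and $\tau_n(\theta)=T_{n+1}<T$. Suppose that $\theta$ is critical for no $n$. Then $L(t)$ is locally constant in $\theta$ for almost every $t$. Also $X(t)\ne0$ for almost every $t$, since no hedging point is zero in $\Gamma$. By (4.1), $G_T$ is continuous at $\theta$.

Condition on $\mathcal F_{T_n}$, and suppose that $T_n<T$ and $s=S_n\in\mathcal N$. Partition $[0,1]$ into finitely many intervals, inside which $L_n$ and $u_n$ are constant and $\tau_n$ is affine. Its slope is

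$$
\tau_n'=(e_s-e_{L_n})^\top v/u_n,
$$

or zero if $u_n=0$. Include among the endpoints all values that are critical for earlier indices. By induction there are finitely many of these, and they are $\mathcal F_{T_n}$-measurable.

Almost surely, $T_{n+1}$ differs from the value of $\tau_n$ at every endpoint, and hence from its value on every flat piece. So there are finitely many critical values, all in $(0,1)$. Each is critical for exactly one $n$, and it lies inside a piece on which $\tau_n'\ne0$.

*Size of a jump.* Let $\theta$ be critical for $n$. As the parameter increases through $\theta$, the hit in sojourn $n$ is lost if $\tau_n'>0$ and gained if $\tau_n'<0$. No other complete sojourn gains or loses a hit.

Let $\zeta'$ be the first rest time at or after $T_{n+1}$, for the parameter $\theta$. The left and right limits of the label process differ only on $(T_{n+1},\zeta'\wedge T)$, up to a null set of times. The jump of $G_T$ is therefore

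$$
-\operatorname{sign}(\tau_n')\,(e_s-e_{L_n})\int_{T_{n+1}}^{\zeta'\wedge T}c'(X(t))\,dt .
$$

The values critical for $n$ are $\mathcal F_{T_{n+1}}$-measurable, and at each of them $X(T_{n+1})=z_s+\theta v_s$. By the strong Markov property, the conditional mean of the integral is

$$
W\big(z_s+\theta v_s,\ Y(T_{n+1}),\ T-T_{n+1}\big),
$$

computed with hedging vector $z+\theta v$.

*Expected sum of the jumps.* Let $y_t$ be obtained from $Y(T_n)$ by adding $t-T_n$ to both ages. Given $\mathcal F_{T_n}$, the next transition occurs in $dt$ and leads to $y'$ with probability

$$
\lambda(y_t,y')\,P(T_{n+1}>t\mid\mathcal F_{T_n})\,dt .
$$

On each non-flat piece substitute $t=\tau_n(\theta)$, so that $dt=|\tau_n'|\,d\theta$. The conditional mean of the sum of the jumps at values critical for $n$ becomes

$$
-\int_0^1\tau_n'\,(e_s-e_{L_n})\,1\{\tau_n<T\}\,P(T_{n+1}>\tau_n\mid\mathcal F_{T_n})\,w(y_{\tau_n},T-\tau_n)\,d\theta .
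$$

Now $\tau_n'(e_s-e_{L_n})=B_nv$, and $\{\tau_n<T\wedge T_{n+1}\}$ is the event of a hit. So this expression equals

$$
-\int_0^1E\big[1\{\text{hit in }n\}\,w(Y(\tau_n),T-\tau_n)\,B_nv\ \big|\ \mathcal F_{T_n}\big]\,d\theta .
$$

The same calculation with absolute values gives the bound $\kappa1\{T_n<T\}$. Since $EN<\infty$, we may take expectations and sum over $n$. Adding $\int_0^1EH_T^0v\,d\theta$ gives (4.5). □

*Proof of Lemma 6* (i) Let $I_s(t)$ be the time spent at rest in state $s$ during $[0,t]$. Each transition that occurs during a rest starts an excursion, possibly of length zero, which lasts until the next rest. Consider the complete excursions started from state $s$ during $(0,t]$. By the strong Markov property and the compensation formula for the transitions, the integral of $c'(X)$ over them has mean $w_sEI_s(t)$. Lemma 4 ensures integrability.

Let $\zeta_t$ be the first rest time at or after $t$. The interval $[\zeta_0,\zeta_t]$ consists of the rest periods in $[0,t]$ and the excursions started in $(0,t]$. Hence

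$$
E\int_{\zeta_0}^{\zeta_t}g(X,S)=\sum_s\big(g(z_s,s)+w_s\big)EI_s(t)=0 .
$$

By the Markov property, $Z(t)=E[\int_0^{\zeta_t}g(X,S)\mid\mathcal F_t]$. So $EZ(t)=Z(0)$ for every initial state, and the Markov property makes $Z$ a martingale.

By Lemma 2 and (4.8), $W$ is continuous, so $Z$ is right-continuous. Since the speed of $X$ is bounded, (4.8) also gives $|Z(t\wedge\eta')|\le\kappa(1+\eta')$. Optional stopping proves (5.1).

(ii) The label equals $s$ during the rests in state $s$ and the excursions from them. The part of the last excursion that lies beyond $T$ has bounded mean length, by Lemma 4. Thus

$$
E(G_T)_s=\big(c'(z_s)+w_s\big)EI_s(T)+O(1).
$$

Divide by $T$, and apply Theorem 2 and Lemma 5. Finally, $p_s>0$ because $(R,s)$-resets recur in the stationary system, and each is followed by a rest of positive length. □

## Appendix 4: Pseudo code for the gradient and Hessian

Entries with index 0 are discarded. Setting `w_hat = 0` gives $H_T^0$ instead of $\hat H_T$.

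```
X = x0; L = 0; G = 0; H = 0
FOR each sojourn in [0,T], with state s and length sigma:
    compute u and rho as in Section 4
    IF rho < sigma THEN {X1 = z[s]; L1 = s} ELSE {X1 = X + u*sigma; L1 = L}
    IF u == 0 THEN G[L] += sigma*c'(X)
    ELSE
        G[L]   += (c(X1) - c(X))/u
        H[L,L] += (c'(X1) - c'(X))/u
        IF rho < sigma THEN
            G[s] += (sigma - rho)*c'(z[s])
            IF L != s THEN
                obtain w_hat from one auxiliary run
                q = (c'(z[s]) + w_hat)/u
                H[s,s] -= q; H[L,L] -= q; H[s,L] += q; H[L,s] += q
    X = X1; L = L1
RETURN G/T, H/T
```

## References

Akella R, Kumar PR (1986) Optimal control of production rate in a failure prone manufacturing system. IEEE Trans Automat Control 31:116–126

Aksamit A, O'Reilly MM, Palmowski Z (2026) Sensitivity analysis of stochastic fluid models: stationary and transient quantities with applications. arXiv:2605.21209

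Bao G, Cassandras CG, Zazanis MA (1997) First and second derivative estimators for closed Jackson-like queueing networks using perturbation analysis techniques. Discrete Event Dyn Syst 7:29–67

Bäuerle N, Döttling F (2026) Optimality of threshold policies for heat storage optimization and a policy gradient algorithm. arXiv:2610.37853

Bhandari J, Russo D (2024) Global optimality guarantees for policy gradient methods. Oper Res 72:1906–1927

Bielecki T, Kumar PR (1988) Optimality of zero-inventory policies for unreliable manufacturing systems. Oper Res 36:532–541

Bismut J-M (1978) An introductory approach to duality in optimal stochastic control. SIAM Rev 20:62–78

Brémaud P, Malhamé RP, Massoulié L (1997) A manufacturing system with general stationary failure process: stability and IPA of hedging control policies. IEEE Trans Automat Control 42:155–170

Caramanis M, Liberopoulos G (1992) Perturbation analysis for the design of flexible manufacturing system flow controllers. Oper Res 40:1107–1125

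Cassandras CG, Wardi Y, Panayiotou CG, Yao C (2010) Perturbation analysis and optimization of stochastic hybrid systems. Eur J Control 16:642–661

Chen X, Hu Y, Zhao M (2024) Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138

Fu MC, Hu J-Q (1997) Conditional Monte Carlo: gradient estimation and optimization applications. Kluwer, Boston

Glasserman P, Tayur S (1995) Sensitivity analysis for base-stock levels in multiechelon production-inventory systems. Manage Sci 41:263–281

Gong W-B, Ho Y-C (1987) Smoothed (conditional) perturbation analysis of discrete event dynamical systems. IEEE Trans Automat Control 32:858–866

Gupta A, Khammash M (2014) Unbiased estimation of second-order parameter sensitivities for stochastic reaction networks. arXiv:1407.7359

Gürkan G, Karaesmen F, Özdemir Ö (2007) Optimal threshold levels in stochastic fluid models via simulation-based optimization. Discrete Event Dyn Syst, DOI 10.1007/s10626-006-0002-z

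Haurie A, L'Ecuyer P, van Delft C (1994) Convergence of stochastic approximation coupled with perturbation analysis in a class of manufacturing flow control models. Discrete Event Dyn Syst 4:87–111

Kimemia J, Gershwin SB (1983) An algorithm for the computer control of a flexible manufacturing system. IIE Trans 15:353–362

Kunnumkal S, Topaloglu H (2008) Using stochastic approximation methods to compute optimal base-stock levels in inventory control problems. Oper Res 56:646–664

Liberopoulos G, Caramanis M (1994) Infinitesimal perturbation analysis for second derivative estimation and design of manufacturing flow controllers. J Optim Theory Appl 81:297–327

Loynes RM (1962) The stability of a queue with non-independent inter-arrival and service times. Proc Camb Philos Soc 58:497–520

Robinson SM (1996) Analysis of sample-path optimization. Math Oper Res 21:513–528

Sethi SP, Yan H, Zhang H, Zhang Q (2002) Optimal and hierarchical controls in dynamic stochastic manufacturing systems: a survey. Manuf Serv Oper Manag 4:133–170

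Thorisson H (2000) Coupling, stationarity, and regeneration. Springer, New York

van der Vaart AW (1998) Asymptotic statistics. Cambridge University Press, Cambridge

Zhao Y, Melamed B (2004) Make-to-stock systems with backorders: IPA gradients. In: Proceedings of the 2004 Winter Simulation Conference, pp 559–567
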